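\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathbb M}
\newcommand{\PC}{\mathcal P_C}

\begin{document}

\title{A Short Convergence Proof for the Projected Gradient Method\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:}
Ferreira, Gon\c calves, Gonz\'alez and Louzeiro proved that the backtracking projected gradient method on a Hadamard manifold accumulates only at stationary points. Their theorem covers every continuously differentiable objective and every closed convex feasible set, provided that the trial stepsizes have a positive lower bound. We give a simpler proof of the full theorem. It uses the convexity of the squared distance and no property of the metric projection beyond its definition. It extracts no subsequences and does not split into cases. The same argument shows that the trial stepsizes need only have a divergent sum. The complexity bounds and the results for constant stepsizes follow with unchanged constants.

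\medskip
\noindent
{\bf Keywords:} Hadamard manifolds; projected gradient method; Armijo rule; gap function.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $\M$ be a finite-dimensional Hadamard manifold, $C\subseteq\M$ a nonempty closed geodesically convex set, and $f:\M\to\mathbb R$ a function of class $C^1$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min\{f(p):\ p\in C\}.
\end{equation}
From a feasible point $p$, the projected gradient method computes $y=\exp_p(-t\grad f(p))$, finds the point $z\in C$ nearest to $y$, and runs an Armijo search on the geodesic from $p$ to $z$. The main theorem of Ferreira, Gon\c calves, Gonz\'alez and Louzeiro \cite[Theorem~15]{FGGL} says that all accumulation points of this method are stationary. It assumes no Lipschitz condition on the gradient, no compactness and no coercivity.

Their proof passes to the limit in the projected point $z$. This calls for the nonexpansiveness of the projection and its variational inequality, an estimate obtained from two triangle comparisons, and a fixed-point description of stationarity \cite[Lemmas~3 and~4, Proposition~8]{FGGL}. A subsequence is then chosen along which the iterates and three stepsize sequences converge. Two cases arise, according to whether the accepted stepsizes tend to zero, and one of them requires an iterated limit.

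We work with the number $d(y,C)$ instead of the point $z$. The convex function $d^2(y,\cdot)/(2t)$ has the same gradient as $f$ at $p$. Consequently, the amount by which it drops from $p$ to $z$ is positive when $p$ is nonstationary, and is a lower bound for the initial rate of descent of $f$ towards $z$. This amount is continuous in $(p,t)$ simply because the distance to a set is continuous. Hence each iteration near a nonstationary point lowers $f$ by a fixed quantity, which can happen only finitely often.

The paper contains the following results.
\begin{itemize}
\item A complete proof of \cite[Theorem~15]{FGGL} along these lines. It consists of Proposition~\ref{pr:gap}, the observations in Section~\ref{sec:well}, and the proof of Theorem~\ref{th:main}. None of the steps listed in the second paragraph is needed, and no convergence theorem for line searches is quoted.

\item A by-product: the positive lower bound on the trial stepsizes can be replaced by the divergence of their sum, and this condition is sharp. Weakening that bound is one of the problems proposed at the end of \cite{FGGL}.

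\item Short derivations of the complexity bounds of \cite{FGGL} and of its results for constant stepsizes. The constant-stepsize scheme is treated as an instance of the backtracking scheme.
\end{itemize}

\noindent
{\bf Related work.}
The closest work is \cite{FGGL}, which contains the only earlier proof of the theorem in this generality that we know. It extends results of Bergmann, Ferreira, N\'emeth and Zhu \cite{BFNZ} for hyperbolic space forms. For the Euclidean theorem, see \cite{Bertsekas,Iusem}. The textbook route is to show that the directions are gradient related and then to take limits in a rejected Armijo test; see \cite{Bertsekas} and \cite[Theorem~4.3.1]{AMS}. Xu and Wu \cite{XuWu} follow it for a different Riemannian method, which projects in tangent spaces. That route also uses the continuity of the projection, its variational inequality and the fixed-point description of stationarity.

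The ideas that we combine are classical in Euclidean space. There our function $\theta$ is the regularized gap function of Fukushima \cite{Fukushima}. Obtaining a descent direction from a convex model with the correct gradient is the principle of partial linearization; see Patriksson \cite{Patriksson}. Excluding an accumulation point through a uniform decrease in its neighbourhood is Polak's method \cite{Polak}. The continuity of the distance function is also used in the analysis of projections onto nonconvex sets, for example in \cite{LapucciScuppa}. Our contribution is the observation that the gap function, written as a difference of squared distances, carries over to Hadamard manifolds and makes the theory of the projection unnecessary for this theorem.

Section~\ref{sec:prelim} fixes the notation and states the one geometric lemma we need. Section~\ref{sec:gap} introduces the gap function, Section~\ref{sec:method} analyzes the method, and Section~\ref{sec:conclusion} concludes.

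%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

We write $\mathbb N=\{0,1,2,\ldots\}$ and use the following textbook facts; see \cite{Petersen,Sakai}. Closed bounded subsets of $\M$ are compact. Each map $\exp_p:T_p\M\to\M$ is a diffeomorphism, with inverse $\log_p$. The vector $\log_pq$ depends smoothly on $(p,q)$ and has norm $d(p,q)$. The geodesic from $p$ to $q$ is $\gamma_{pq}(s)=\exp_p(s\log_pq)$, $s\in[0,1]$. Convexity of $C$ means that $\gamma_{pq}$ lies in $C$ whenever $p,q\in C$.

\begin{lemma}\label{le:dist}
For $y\in\M$, the function $\psi:=\frac12d^2(y,\cdot)$ is smooth, $\grad\psi(p)=-\log_py$, and $(\psi\circ\gamma)''\ge\|\gamma'\|^2$ for every geodesic $\gamma$. In particular, $\psi$ is strictly convex along nonconstant geodesics.
\end{lemma}

This is the basic Hessian comparison in nonpositive curvature \cite[Chapter~6]{Petersen}. We recall the reason for the inequality. If $J$ is the Jacobi field along $\gamma_{yp}$ with $J(0)=0$ and $J(1)=w$, then $\Hess\psi(w,w)=\langle J'(1),J(1)\rangle$. Nonpositive curvature makes $\|J\|$ convex, so this number is at least $\|w\|^2$. For the main theorem, the gradient formula and strict convexity suffice.

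\subsection{Metric Projection}

Put $d(y,C):=\inf_{q\in C}d(y,q)$. The triangle inequality shows that $d(\cdot,C)$ is continuous. The infimum is attained because closed balls are compact, and it is attained only once because $\psi$ is strictly convex. The minimizer is denoted by $\PC(y)$. We use nothing else about $\PC$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Gap Function for Constrained Optimization}\label{sec:gap}

\begin{definition}\label{def:stationary}
We call $p\in C$ stationary for \eqref{eq:problem} when $\langle\grad f(p),\log_pq\rangle\ge0$ for all $q\in C$.
\end{definition}

For each $q$, this inner product is continuous in $p$, so the stationary points form a closed set. For $p\in C$ and $t>0$, define
\begin{equation}\label{eq:gap}
\theta(p,t):=\frac{d^2(y,p)-d^2(y,C)}{2t},
\qquad\text{where } y:=\exp_p(-t\grad f(p)).
\end{equation}
The formula shows that $\theta$ is nonnegative and continuous on $C\times(0,\infty)$. The next proposition relates it to stationarity and to descent.

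\begin{proposition}\label{pr:gap}
Let $p\in C$ and $t>0$, let $y$ be as in \eqref{eq:gap}, and put $z:=\PC(y)$.
\begin{enumerate}
\item[(i)] If $\theta(p,t)=0$, then $p$ is stationary.
\item[(ii)] If $z\ne p$, then $\langle\grad f(p),\log_pz\rangle<-\theta(p,t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $q\in C$, let $\varphi_q(s):=d^2(y,\gamma_{pq}(s))/(2t)$. Since $\log_py=-t\grad f(p)$, Lemma~\ref{le:dist} gives
\begin{equation}\label{eq:slope}
\varphi_q'(0)=\langle\grad f(p),\log_pq\rangle.
\end{equation}
If $\theta(p,t)=0$, then no point of $C$ is closer to $y$ than $p$ is. As $\gamma_{pq}$ lies in $C$, we get $\varphi_q'(0)\ge0$ for all $q\in C$, which is (i). If $z\neq p$, strict convexity gives $\varphi_z'(0)<\varphi_z(1)-\varphi_z(0)=-\theta(p,t)$, which is (ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Projected Gradient Method}\label{sec:method}

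We begin with backtracking, since the constant-stepsize scheme will be a special case of it.

\subsection{The Method with Backtracking Step Size}

The following is Algorithm~2 of \cite{FGGL}.

\begin{algorithm}[H]
\caption{Projected gradient method with backtracking}\label{alg}
\begin{algorithmic}[1]
\State Fix $\rho,\beta\in(0,1)$, $0<t_{\min}\le t_{\max}$ and $p_0\in C$. Put $k:=0$.
\State Pick any $t_k\in[t_{\min},t_{\max}]$ and put
\[
y_k:=\exp_{p_k}(-t_k\grad f(p_k)),\qquad z_k:=\PC(y_k).
\]
\State If $z_k=p_k$, \textbf{stop}. Otherwise put $v_k:=\log_{p_k}z_k$ and $\sigma_k:=-\langle\grad f(p_k),v_k\rangle$.
\State Pick any trial stepsize $\bar\lambda_k\in(0,1]$. Let $\lambda_k$ be the first number $s$ in the list $\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\ldots$ for which
\begin{equation}\label{eq:armijo}
f(\exp_{p_k}(sv_k))\le f(p_k)-\rho s\sigma_k.
\end{equation}
\State Put $p_{k+1}:=\exp_{p_k}(\lambda_kv_k)$, increase $k$ by one, and go to Step~2.
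\end{algorithmic}
\end{algorithm}

We keep the labels of \cite{FGGL} for the two hypotheses below. The main theorem uses only the second. Here $P_{pq}$ is parallel transport along $\gamma_{pq}$.
\begin{itemize}
\item[{\bf (A1)}] For some $L>0$, we have $\|P_{pq}\grad f(p)-\grad f(q)\|\le L\,d(p,q)$ for all $p,q\in C$.
\item[{\bf (A2)}] $\lambda^\star:=\inf_k\bar\lambda_k>0$.
\end{itemize}

\subsubsection{Well-Definedness}\label{sec:well}

Suppose that $p_k\in C$. If the algorithm stops, then $\theta(p_k,t_k)=0$, so $p_k$ is stationary by Proposition~\ref{pr:gap}(i). Otherwise, Proposition~\ref{pr:gap}(ii) gives
\begin{equation}\label{eq:sigma}
\sigma_k>\theta(p_k,t_k)\ge0.
\end{equation}
The left side of \eqref{eq:armijo} then has derivative $-\sigma_k<-\rho\sigma_k$ at $s=0$, so \eqref{eq:armijo} holds for all small $s>0$. Thus $\lambda_k\in(0,1]$ exists, $p_{k+1}=\gamma_{p_kz_k}(\lambda_k)$ lies in $C$, and
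\begin{equation}\label{eq:decrease}
f(p_k)-f(p_{k+1})\ge\rho\lambda_k\sigma_k>0.
\end{equation}
Moreover, unless $\lambda_k=\bar\lambda_k$, the number $\lambda_k/\beta\le1$ was tested and rejected. Hence, for any $\delta>0$,
\begin{equation}\label{eq:backtrack}
\text{if \eqref{eq:armijo} holds for all } s\in(0,\min\{\delta,1\}],
\text{ then } \lambda_k\ge\min\{\bar\lambda_k,\beta\delta\}.
\end{equation}
From now on, $\{p_k\}$ is an infinite sequence generated by Algorithm~\ref{alg}. Its accumulation points lie in the closed set $C$.

\subsubsection{Asymptotic convergence analysis}

We can now prove \cite[Theorem~15]{FGGL}.

\begin{theorem}\label{th:main}
Under {\bf (A2)}, every accumulation point of $\{p_k\}$ is stationary for \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $\bar p\in C$ be nonstationary. Choose $r>0$ so that the compact set $K:=\{p\in C:d(p,\bar p)\le r\}$ contains no stationary point. It suffices to show that $p_k\in K$ for only finitely many $k$.

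By Proposition~\ref{pr:gap}(i), the continuous function $\theta$ has a positive minimum $c$ on $K\times[t_{\min},t_{\max}]$. Put $R:=2t_{\max}\max_K\|\grad f\|$. From \eqref{eq:sigma} and $d(y_k,z_k)\le d(y_k,p_k)$, we obtain
\begin{equation}\label{eq:local}
\sigma_k\ge c
\quad\text{and}\quad
\|v_k\|=d(p_k,z_k)\le2\,d(p_k,y_k)\le R
\qquad\text{whenever } p_k\in K.
\end{equation}

Since $f$ is $C^1$, the derivative $\frac{d}{ds}f(\exp_p(sv))$ is continuous in $(p,v,s)$. As $s\to0$, it therefore tends to $\langle\grad f(p),v\rangle$ uniformly on the compact set $\{(p,v)\in T\M:p\in K,\ \|v\|\le R\}$. So there is $\delta>0$ such that, whenever $p_k\in K$ and $0\le s\le\delta$,
\[
\frac{d}{ds}f(\exp_{p_k}(sv_k))\le-\sigma_k+(1-\rho)c\le-\rho\sigma_k.
\]
Integration gives \eqref{eq:armijo} for these $k$ and $s$. By \eqref{eq:decrease} and \eqref{eq:backtrack},
\begin{equation}\label{eq:visit}
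f(p_k)-f(p_{k+1})\ge\rho c\,\lambda_k\ge\rho c\min\{\bar\lambda_k,\beta\delta\}
\qquad\text{whenever } p_k\in K.
\end{equation}
Under {\bf (A2)}, each visit to $K$ thus lowers $f$ by at least $\rho c\min\{\lambda^\star,\beta\delta\}>0$. Since $\{f(p_k)\}$ is decreasing and $f$ is bounded below on $K$, there are only finitely many visits.
\end{proof}

This completes the proof of the main theorem; the rest of the paper is supplementary. Hypothesis {\bf (A2)} entered only after \eqref{eq:visit}, and it can be replaced by the condition familiar from diminishing stepsizes \cite{Bertsekas}. The proof adds a standard trapping argument; compare \cite{AMA}.

\begin{corollary}\label{co:divergent}
If $\sum_k\bar\lambda_k=\infty$, then every accumulation point of $\{p_k\}$ is stationary.
\end{corollary}

\begin{proof}
Suppose that $\bar p$ is a nonstationary accumulation point, and take $r,K,c,R,\delta$ as above. The values $f(p_k)$ decrease to $f(\bar p)$, so \eqref{eq:visit} gives $\sum_{k:\,p_k\in K}\lambda_k<\infty$. We can therefore choose $m$ with
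\[
d(p_m,\bar p)+R\sum_{k\ge m:\ p_k\in K}\lambda_k\le r.
\]
By \eqref{eq:local}, $d(p_k,p_{k+1})\le R\lambda_k$ whenever $p_k\in K$. Induction now shows that $p_k\in K$ for all $k\ge m$. Summing \eqref{eq:visit} yields $\sum_{k\ge m}\min\{\bar\lambda_k,\beta\delta\}<\infty$. The minimum must then equal $\bar\lambda_k$ for all large $k$, so $\sum_k\bar\lambda_k<\infty$, a contradiction.
\end{proof}

\begin{remark}
The conclusion can fail for any summable sequence of trial stepsizes. Take $\M=\mathbb R$, $C=[0,\infty)$, $f(p)=p$, $t_k=1$ and $p_0=1+\sum_k\bar\lambda_k$. Then $v_k=-1$ and $\lambda_k=\bar\lambda_k$ for all $k$. Hence $p_k\to1$, whereas the only stationary point is $0$.
\end{remark}

\subsubsection{Complexity analysis}

Assume from now on that $f^*:=\inf_Cf>-\infty$. The estimates below are those of \cite[Section~4.2.5]{FGGL}. We obtain the first directly from Lemma~\ref{le:dist}; the remaining steps are the usual ones, as in that paper.

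\begin{lemma}\label{le:lipschitz}
We have $d^2(p_k,z_k)\le t_k\sigma_k$ for every $k$. Under {\bf (A1)}, inequality \eqref{eq:armijo} holds for every $s\in(0,1]$ with $s\le2(1-\rho)/(Lt_{\max})$.
\end{lemma}

\begin{proof}
Let $\gamma:=\gamma_{p_kz_k}$ and $\varphi(s):=d^2(y_k,\gamma(s))/(2t_k)$. Then $\varphi'(0)=-\sigma_k$ by \eqref{eq:slope}, and $\varphi''\ge\|v_k\|^2/t_k$ by Lemma~\ref{le:dist}. The minimum of $\varphi$ on $[0,1]$ is attained at $1$, so
\[
0\ge\varphi'(1)\ge-\sigma_k+\|v_k\|^2/t_k.
\]
This is the first claim. Since $\gamma'$ is parallel along $\gamma$, {\bf (A1)} gives
\[
(f\circ\gamma)'(s)\le-\sigma_k+Ls\|v_k\|^2\le-(1-Lt_{\max}s)\sigma_k,\qquad s\in[0,1].
\]
Hence $f(\gamma(s))\le f(p_k)-(1-Lt_{\max}s/2)\,s\sigma_k$, and the second claim follows.
\end{proof}

\begin{theorem}\label{th:complexity}
Assume {\bf (A1)} and {\bf (A2)}, and put
\[
\hat\lambda:=\min\Bigl\{\lambda^\star,\frac{2\beta(1-\rho)}{Lt_{\max}}\Bigr\},
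\qquad
B:=\frac{t_{\max}(f(p_0)-f^*)}{\rho\hat\lambda}.
\]
Then $\sum_kd^2(p_k,p_{k+1})\le\sum_kd^2(p_k,z_k)\le B$. In particular, $d(p_k,p_{k+1})\to0$, at most $B/\varepsilon^2$ indices satisfy $d(p_k,z_k)\ge\varepsilon$ for any given $\varepsilon>0$, and
\[
\min_{0\le k\le N}d(p_k,z_k)\le\sqrt{B/(N+1)},\qquad N\in\mathbb N.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{le:lipschitz} and \eqref{eq:backtrack} give $\lambda_k\ge\hat\lambda$ and $\sigma_k\ge d^2(p_k,z_k)/t_{\max}$. Insert both bounds into \eqref{eq:decrease}, sum over $k$, and use $d(p_k,p_{k+1})=\lambda_kd(p_k,z_k)\le d(p_k,z_k)$.
\end{proof}

\subsection{The Method with Constant Step Size}

For a suitable Armijo parameter, Algorithm~\ref{alg} never backtracks. This yields the results of \cite[Section~4.1]{FGGL}.

\begin{corollary}\label{co:constant}
Assume {\bf (A1)}, let $0<\alpha<2/L$, and put $\Gamma:=(2-\alpha L)/(2\alpha)$. Let $p_0\in C$ and $p_{k+1}=\PC(\exp_{p_k}(-\alpha\grad f(p_k)))$. Then every accumulation point of $\{p_k\}$ is stationary, and
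\[
\sum_{k}d^2(p_k,p_{k+1})\le\frac{f(p_0)-f^*}{\Gamma},
\qquad
\min_{0\le k\le N}d(p_k,p_{k+1})\le\sqrt{\frac{f(p_0)-f^*}{\Gamma(N+1)}},\quad N\in\mathbb N.
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with $t_{\min}=t_{\max}=\alpha$, $\bar\lambda_k=1$ and $\rho=1-\alpha L/2\in(0,1)$. The proof of Lemma~\ref{le:lipschitz} applies at each iteration that does not stop, and shows that $s=1$ is accepted. So the algorithm generates the given sequence. If it stops, the sequence stays at a stationary point from then on. Otherwise Theorem~\ref{th:main} applies. Finally, \eqref{eq:decrease} and Lemma~\ref{le:lipschitz} give $f(p_k)-f(p_{k+1})\ge(\rho/\alpha)\,d^2(p_k,p_{k+1})$, which holds trivially after a stop. Since $\rho/\alpha=\Gamma$, summation gives both bounds.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The stationarity theorem of \cite{FGGL} follows from two facts. The continuous gap function \eqref{eq:gap} bounds the rate of descent from below and is positive at nonstationary points. The Armijo search turns such a bound into a fixed decrease on compact sets. The behaviour of the projection as a mapping plays no role, and the lower bound on the trial stepsizes serves only to make their sum diverge.

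\end{document}
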